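# A Short Proof and a Correction of the Variational Free Energy Formula for Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaji, Watanabe and Watanabe gave an asymptotic formula for the variational free energy of a Bernoulli mixture that contains the true distribution. Their derivation treats every fitted count as either negligible or proportional to the sample size $N$. We give a short elementary proof, with a remainder bounded in probability, under the convention that every count is bounded or of order $N$. The proof also gives the coefficient for partly deterministic components, which their formula leaves out. The convention holds automatically in an explicit range of small hyperparameters, but an example shows that the formula can fail without it. A separate argument gives a corrected expansion that needs only realizability.

## 1 Introduction

Bernoulli mixtures are a standard model for clustering binary data, and they are often fitted by variational Bayes (VB) learning [3]. The minimized VB free energy is used to compare models. Its $\log N$ term also shows how the prior affects the treatment of redundant components.

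Watanabe and Watanabe [4, 5] bounded this term for mixtures, from above by a trial distribution and from below by a likelihood ratio. Wang and Yang [8] obtained matching bounds, and Pham, Le and Ho [9] obtained limit laws. These last two works assume an identifiable mixing measure and a component prior bounded above and below, so they do not cover general Beta priors at the boundary. That case is the subject of the main theorem of Kaji, Watanabe and Watanabe [1, Theorem 1]; see also [2, 7]. The proof outlined in [1] passes through the VB fixed-point equations, their digamma terms and the posterior mean. Completing it would require a further estimate of the likelihood at that mean.

This paper gives a proof that needs none of these. Stirling's formula turns the VB objective into the EM objective plus an explicit penalty, and Jensen's inequality with its equality case then gives both bounds. The two-sided scheme comes from [4, 5], and the EM inequality from Neal and Hinton [10]. The view of VB as penalized EM appears in [3], a comparison with hidden variables at a true parameter in [6], and the reduction to responsibilities in [9], among other places.

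One qualification is necessary. With only its two displayed hypotheses, the theorem of [1] is false (Section 5). We prove it, for all hyperparameters, under the conventions that its derivation uses. The whole proof is Appendix A. The other results explain the role of these conventions and are not used in that proof.

## 2 Bernoulli mixture

For $x\in\{0,1\}^M$, the mixture with $K$ components is

$$p_\theta(x)=\sum_{k=1}^K\pi_kB(x|\mu_k),\qquad B(x|\mu_k)=\prod_{m=1}^M\mu_{km}^{x_m}(1-\mu_{km})^{1-x_m}.\tag{1}$$

The parameter $\theta=(\pi,\mu)$ ranges over the compact set $\Theta$ on which $\pi$ is a probability vector and $0\le\mu_{km}\le1$. Under the prior $\varphi$, the variables $\pi\sim\mathrm{Dir}(a,\dots,a)$ and $\mu_{km}\sim\mathrm{Beta}(b,b)$ are independent, with $a,b>0$. We also use the $2KM$ coordinates

$$u(\theta)=\big(\pi_k\mu_{km},\ \pi_k(1-\mu_{km})\big)_{k,m}.$$

The sample $X=(x_1,\dots,x_N)$ is drawn independently from $p^*$. Its empirical distribution is $\hat p$, its hidden labels are $Z$, and $S(X)=-\frac1N\sum_n\log p^*(x_n)$. We write $KL$ for the Kullback–Leibler divergence and $O_p(1)$ for a sequence bounded in probability. As usual, $0\log0=0$.

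## 3 Variational Bayes learning

The VB free energy is

$$\bar F(X)=\min_{q_1,q_2}\sum_Z\int q_1(Z)q_2(\theta)\log\frac{q_1(Z)q_2(\theta)}{p(X,Z|\theta)\varphi(\theta)}\,d\theta .$$

Let $r_{nk}$ be the probability under $q_1$ that $x_n$ has label $k$, and put

$$\Phi(r,\theta)=\sum_{n,k}r_{nk}\log\frac{r_{nk}}{\pi_kB(x_n|\mu_k)}.\tag{2}$$

For given $r$, independent labels maximize the entropy of $q_1$. The objective is then $E_{q_2}\Phi(r,\theta)+KL(q_2\|\varphi)$, which is least at $q_2\propto e^{-\Phi}\varphi$. Hence

$$\bar F(X)=\min_rG(r),\qquad G(r)=-\log\int e^{-\Phi(r,\theta)}\varphi(\theta)\,d\theta.\tag{3}$$

The counts of $r$ are

$$N_k=\sum_nr_{nk},\qquad \nu_{km}=\sum_nr_{nk}x_{nm},\qquad \nu'_{km}=N_k-\nu_{km},$$

and we write $v(r)=(\nu_{km},\nu'_{km})_{k,m}$. The function $\Phi(r,\cdot)$ is least at the parameter $\theta_r$ given by $\pi_k=N_k/N$ and $\mu_{km}=\nu_{km}/N_k$, with $\mu_k$ arbitrary if $N_k=0$. Thus $v(r)=Nu(\theta_r)$.

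Fix a minimizer $\hat r$ of $G$, and set $\hat v=v(\hat r)$ and $\hat\theta=\theta_{\hat r}$. The entries of $\hat v/N$ are the empirical probabilities $p_{km},p'_{km}$ of [1].

## 4 Main Results

We begin with the two hypotheses of [1]. The first is weakened here, since we do not restrict the form of the true components.

**Assumption (A).** The set $\Theta_0=\{\theta\in\Theta:p_\theta=p^*\}$ is nonempty.

**Consistency Condition (C).** The distance from $\hat v/N$ to $u(\Theta_0)$ tends to zero in probability.

The theorem of [1] classifies components by which empirical probabilities are positive. This must be meant asymptotically, because the VB updates make every $\hat r_{nk}$ positive. The derivation in [1] sets the vanishing probabilities equal to zero and treats the others as constants. We make this precise as follows.

**Convention (D).** For every $\varepsilon>0$ there is $L\ge1$ such that, for all large $N$, with probability at least $1-\varepsilon$ every entry of $\hat v$ lies in $[0,L]\cup[N/L,N]$.

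The entries in the second interval are the positive ones. To have a definition free of $L$, let $\hat I=\{i:\hat v_i>\sqrt N\}$. For a parameter $\theta$, let $I(\theta)=\{i:u_i(\theta)>0\}$.

For any set $I$ of entries, let $K_0(I)$ be the number of components with an entry in $I$. Let $J(I)$ be the number of pairs $(k,m)$ with both entries in $I$. Define

$$\lambda(I)=Ka-\tfrac12+\big(\tfrac12-a+Mb\big)K_0(I)+\big(\tfrac12-b\big)J(I),\qquad \lambda^*=\min_{\theta\in\Theta_0}\lambda(I(\theta)).\tag{4}$$

A fitted component is *nondeterministic* if all its entries lie in $\hat I$. It is *deterministic* if exactly one entry lies in $\hat I$ for each $m$.

**Theorem 1.** *Assume (A), (C) and (D). Then*

$$\bar F(X)-NS(X)=\lambda(\hat I)\log N+O_p(1),\tag{5}$$

*and $\lambda(\hat I)=\lambda^*$ with probability tending to one. In particular, suppose as in [1] that the $K_0(\hat I)$ occupied components consist of $K_1$ nondeterministic and $\Delta K$ deterministic ones. Then*

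$$\bar F(X)-NS(X)=\Big\{\Big(\frac{M+1}2-a\Big)K_1+\Big(\frac12-a+Mb\Big)\Delta K+Ka-\frac12\Big\}\log N+O_p(1).\tag{6}$$

Formula (6) is that of [1]. It is the case $K_0=K_1+\Delta K$, $J=MK_1$ of (5). The proof, in Appendix A, is based on the penalty

$$R(r)=\big(Ka-\tfrac12\big)\log N+\big(\tfrac12-a+Mb\big)\sum_k\log(1+N_k)+\big(\tfrac12-b\big)\sum_{k,m}\log\big(1+\min(\nu_{km},\nu'_{km})\big).\tag{7}$$

When both sums have positive coefficients, the minimization itself enforces the convention.

**Theorem 2.** *Assume (A) and (C). If $b<\frac12$ and $a<\frac12+Mb$, then (D) holds, and hence so does (5).*

(Proof) The open sets $U_\theta=\{u:u_i>u_i(\theta)/2\text{ for all }i\in I(\theta)\}$, $\theta\in\Theta_0$, cover the compact set $u(\Theta_0)$. Choose a finite subcover. By (C), with probability tending to one $\hat v/N$ lies in one of its members $U_\theta$.

On this event, the first term of $R(\hat r)$ and the terms counted by $K_0(I(\theta))$ and $J(I(\theta))$ add up to $\lambda(I(\theta))\log N+O(1)$. The other terms are nonnegative. Inequality (12) of Appendix A, which uses only (A), gives $R(\hat r)\le\lambda^*\log N+O_p(1)$, so those other terms are $O_p(1)$. Thus every $N_k$ and every $\min(\nu_{km},\nu'_{km})$ is bounded or of order $N$. The larger of $\nu_{km},\nu'_{km}$ lies in $[N_k/2,N_k]$, and (D) follows. (Q.E.D.)

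Without the convention, the penalty still gives the correct expansion.

**Theorem 3.** *Under (A) alone, for all $a,b>0$,*

$$\bar F(X)-NS(X)=R(\hat r)+O_p(1).$$

This is proved in Appendix B. Consequently, however $K_1$ and $\Delta K$ are interpreted, (6) holds exactly when its right side agrees with $R(\hat r)$ up to $O_p(1)$.

## 5 Example

We show that (A) and (C) do not imply (6). Take $M=4$, $K=2$, $a=2$, $b=\frac14$, and let $p^*$ be uniform. This is a single nondeterministic component, as allowed in [1], and (C) holds by the remark ending Appendix A. The coefficient in (6) is $\frac72+\frac12(K_1-\Delta K)$, a multiple of $\frac12$. We prove that

$$\frac{\bar F(X)-NS(X)}{\log N}\longrightarrow\frac{15}4\quad\text{in probability}.$$

Here $R=\frac72\log N+R_1+R_2$, where

$$R_k=-\tfrac12\log(1+N_k)+\tfrac14\sum_m\log\big(1+\min(\nu_{km},\nu'_{km})\big).$$

*Upper bound.* In inequality (10) of Appendix A, take $\pi_2=N^{-1/2}$, $\mu_1=(\frac12,\frac12,\frac12,\frac12)$ and $\mu_2=(1,1,1,1)$. Then

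$$N\,KL(\hat p\|p_\theta)\le N\sum_x(\hat p-p_\theta)^2/p_\theta=O_p(1).$$

For the responsibilities $r^\theta$, all counts of the first component have order $N$, while $N_2/\sqrt N\to1$ and $\nu'_{2m}=0$. Hence $\bar F-NS\le(\frac72+\frac12-\frac14)\log N+O_p(1)$.

*Lower bound.* By (12) it suffices to bound $R(\hat r)$ from below. If $j$ coordinates of $\hat\mu_k$ lie in $[\frac18,\frac78]$, then $R_k\ge\frac{j-2}4\log(1+N_k)-O(1)$.

Label the components so that $\hat\pi_1\ge\frac12$. Put $\delta_m=\hat\mu_{2m}-\hat\mu_{1m}$ and $\epsilon_N=\sqrt{(\log N)/N}$. By (13), the means and covariances of $p_{\hat\theta}$ satisfy

$$\hat\mu_{1m}+\hat\pi_2\delta_m=\tfrac12+O_p(\epsilon_N),\qquad \hat\pi_1\hat\pi_2\delta_l\delta_m=O_p(\epsilon_N)\quad(l\ne m).$$

With probability tending to one, we are in one of two cases.

1. At least three of the $|\delta_m|$ are at most $\frac14$. Then $j\ge3$ for both components, so $R_1+R_2\ge\frac14\log N-O(1)$.
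2. At least two of them exceed $\frac14$. Then $\hat\pi_2=O_p(\epsilon_N)$, and so $j=4$ for the first component. Therefore
$$R_1+R_2\ge\tfrac12\log N-\tfrac12\log(N\epsilon_N)-O_p(1)=\tfrac14\log N-\tfrac14\log\log N-O_p(1).$$

This proves the limit, so no choice of integers $K_1,\Delta K$ satisfies (6). In particular, the phase diagram of [1, Theorem 2] predicts $K_1=\Delta K=1$ here, which gives the wrong coefficient $\frac72$.

## 6 Conclusion

For a realizable true distribution and counts that are bounded or of order $N$, the expansion of the VB free energy follows from Stirling's formula, Jensen's inequality and compactness. Its coefficient is the least value of $\lambda$ over exact representations of the true distribution. In general, a redundant component with about $\sqrt N$ observations can lower the coefficient, and Theorem 3 then replaces the formula.

## Appendix A: Proof of Theorem 1

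**Step 1: the penalty.** Integration against the Dirichlet and Beta priors in (3) gives

$$G(r)=\sum_{n,k}r_{nk}\log r_{nk}+\log\frac{\Gamma(N+Ka)}{\prod_k\Gamma(N_k+a)}+\sum_{k,m}\log\frac{\Gamma(N_k+2b)}{\Gamma(\nu_{km}+b)\Gamma(\nu'_{km}+b)}+\text{const}.$$

For fixed $c>0$, Stirling's formula and continuity give, uniformly in $t\ge0$,

$$\log\Gamma(t+c)=t\log t-t+(c-\tfrac12)\log(1+t)+O(1).$$

Substitute this in $G$. The linear terms cancel. The terms $t\log t$, together with $\sum r_{nk}\log r_{nk}$, add up to $\Phi(r,\theta_r)$. The remaining terms add up to $R(r)+O(1)$, because the larger of $\nu_{km},\nu'_{km}$ lies in $[N_k/2,N_k]$. Hence, uniformly in $N$, $X$ and $r$,

$$G(r)=\min_\theta\Phi(r,\theta)+R(r)+O(1).\tag{8}$$

**Step 2: the two bounds.** Put $W=N\,KL(\hat p\|p^*)$. Since $\log t\le t-1$, we have $0\le W\le N\sum_{p^*>0}(\hat p-p^*)^2/p^*$. The last expression has mean less than $2^M$, so $W=O_p(1)$.

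Jensen's inequality gives

$$\Phi(r,\theta)\ge-\sum_n\log p_\theta(x_n)=NS-W+N\,KL(\hat p\|p_\theta),\tag{9}$$

with equality at $r^\theta_{nk}=\pi_kB(x_n|\mu_k)/p_\theta(x_n)$. Apply (8) and (9) to both sides of $\bar F=G(\hat r)\le G(r^\theta)$. For every $\theta$ of positive likelihood, we obtain

$$N\,KL(\hat p\|p_{\hat\theta})+R(\hat r)-O(1)\ \le\ \bar F-NS+W\ \le\ N\,KL(\hat p\|p_\theta)+R(r^\theta)+O(1).\tag{10}$$

If the entries of $v(r)$ in a set $I$ are at least $N/L$ and the others are at most $L$, then (7) reads

$$R(r)=\lambda(I)\log N+O(1),\tag{11}$$

with a constant depending on $L$. Choose $\theta\in\Theta_0$ attaining $\lambda^*$. Since $p_\theta=p^*$, the vector $v(r^\theta)$ is a sum of $N$ independent, identically distributed nonnegative vectors with mean $u(\theta)$. Its entries outside $I(\theta)$ vanish almost surely, and the others have order $N$ by the law of large numbers. Thus (10) and (11) give

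$$R(\hat r)-O_p(1)\ \le\ \bar F-NS\ \le\ \lambda^*\log N+O_p(1).\tag{12}$$

So far only (A) has been used.

**Step 3: the bounds meet.** By (D) and (11), $R(\hat r)=\lambda(\hat I)\log N+O_p(1)$. It remains to show that $\lambda(\hat I)\ge\lambda^*$ with probability tending to one.

Take $\varepsilon$ and $L$ as in (D), and consider the finitely many compact boxes

$$Q_I=\{u:\ 1/L\le u_i\le1\ \ (i\in I),\quad u_i=0\ \ (i\notin I)\}.$$

Each box either meets the compact set $u(\Theta_0)$ or lies at positive distance from it. On the event in (D), $\hat v/N$ is within $L/N$ of $Q_{\hat I}$ in the maximum norm. By (C), the box $Q_{\hat I}$ therefore meets $u(\Theta_0)$ with probability at least $1-\varepsilon-o(1)$. When it does, $\hat I=I(\theta)$ for some $\theta\in\Theta_0$, so $\lambda(\hat I)\ge\lambda^*$.

Since $\varepsilon$ is arbitrary, (12) gives (5) and $(\lambda(\hat I)-\lambda^*)\log N=O_p(1)$. As $\lambda$ takes finitely many values, $\lambda(\hat I)=\lambda^*$ with probability tending to one. (Q.E.D.)

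**Remark.** We have $R=O(\log N)$ uniformly in $r$. Hence (10) with $\theta\in\Theta_0$ gives $N\,KL(\hat p\|p_{\hat\theta})=O_p(\log N)$. By Pinsker's inequality and $W=O_p(1)$,

$$\|p_{\hat\theta}-p^*\|_1=O_p\big(\sqrt{(\log N)/N}\big).\tag{13}$$

Since $\Theta$ is compact, (C) is in fact a consequence of (A).

## Appendix B: Proof of Theorem 3

This extension uses two standard facts [11, Propositions 2.2.4 and 8.1.13]. A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. If $y_0$ lies in the closure of a semialgebraic set $E$, there is an analytic curve $y(t)$, $|t|<1$, with $y(0)=y_0$ and $y(t)\in E$ for $t>0$.

Let $h(p,q)=\sum_x(\sqrt p-\sqrt q)^2$ and $h(\theta)=h(p_\theta,p^*)$. Recall that $\sqrt h$ is a metric and that $h(p,q)\le KL(p\|q)$. If $p\le4q$, then also $KL(p\|q)\le\sum_{q>0}(p-q)^2/q\le9h(p,q)$.

We claim that for some $L\ge1$, every $\theta$ with $h(\theta)\le1/L$ admits a $\theta'\in\Theta$ such that

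$$h(\theta')\le h(\theta)/72,\qquad u_i(\theta)/L\le u_i(\theta')\le Lu_i(\theta)\quad\text{for all }i.\tag{14}$$

Let $E$ be the semialgebraic set of pairs $(\theta,s)\in\Theta\times(0,1]$ with $h(\theta)\le s$ for which (14) has no solution when $L=1/s$. If the claim fails, the closure of $E$ contains a point with $s=0$. Take an analytic curve $(\theta(t),s(t))$ entering $E$ from that point.

After replacing $t$ by $t^2$, the functions $h(\theta(t))$ and $u_i(\theta(t))$ are convergent power series for small $t\ge0$. Each is identically zero or asymptotic to $ct^e$ with $c>0$, and $e\ge1$ in the case of $h$. Since $1/s(t)\to\infty$, the choice $\theta'=\theta(t/100)$ satisfies (14) for small $t$. This contradicts $(\theta(t),s(t))\in E$ and proves the claim.

Put $H=Nh(\hat\theta)$. By (13), with probability tending to one we can apply (14) to $\hat\theta$, and the resulting $\theta'$ satisfies $\frac12\le\hat p/p_{\theta'}\le2$ on the support of $p^*$. Off that support, $\hat p$ vanishes and $p_{\theta'}$ has mass at most $h(\theta')\le H/N$. The definition of $r^{\theta'}$ therefore gives

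$$\tfrac12\big(Nu_i(\theta')-H\big)\le v_i(r^{\theta'})\le2Nu_i(\theta').$$

By (14), the numbers $1+v_i(r^{\theta'})$ and $1+\hat v_i$ differ by a factor of at most $L(2+H)$. Hence $R(r^{\theta'})=R(\hat r)+O(\log(2+H))$. The inequalities for $h$ also give

$$N\,KL(\hat p\|p_{\hat\theta})\ge H/2-W,\qquad N\,KL(\hat p\|p_{\theta'})\le18\big(W+Nh(\theta')\big)\le18W+H/4.$$

Substituting in (10), which holds for all $\theta$ of positive likelihood at once, we find

$$H/2-W-O(1)\ \le\ \bar F-NS+W-R(\hat r)\ \le\ H/4+18W+O(\log(2+H)).$$

Since $W=O_p(1)$, comparison of the two ends gives $H=O_p(1)$. The middle expression is then $O_p(1)$ as well. (Q.E.D.)
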